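# A SHORT PROOF OF STRASSER'S THEOREM ON MAXIMUM LIKELIHOOD AND BAYES CONSISTENCY

Claude

*Autonomous unpublished manuscript*

Strasser (1981) considered i.i.d. observations from a dominated model satisfying separability, semicontinuity and local integrability conditions, with a prior that charges every Kullback–Leibler neighbourhood. He proved that if every sequence of approximate maximum likelihood estimates almost surely stays, from some point on, in a compact set $M$ containing the true parameter, then the posterior mass of $M$ tends to one almost surely. We give an elementary proof under the same hypotheses. It rests on an estimate that leaves $M$ whenever it can do so with likelihood above $1/n$ times the marginal likelihood. Perlman's criterion, reversed martingales and zero-one laws are not needed.

*Key words and phrases.* Approximate maximum likelihood, marginal likelihood, posterior consistency.

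## 1. Introduction

Let $P_\sigma$, $\sigma\in\Theta$, be probability measures on $(X,\mathscr A)$ with densities $h_\sigma$ relative to a σ-finite measure $\mu$, and let $\pi$ be a prior probability on $\Theta$. For $n$ independent observations from $P_\theta$, write $L_n(\sigma)$ for the likelihood and $m_n=\int L_n\,d\pi$ for the marginal likelihood.

Theorem 2.5 of Strasser (1981) says that, under conditions (1)–(6) below, a compact set $M\ni\theta$ which eventually contains every sequence of approximate maximum likelihood (AML) estimates also captures the posterior. The original proof has three stages. A diagonal construction over blocks of sample sizes gives a measurable form of the consistency criterion of Perlman (1972). Reversed supermartingales, the Hewitt–Savage law and a result of Pfanzagl (1969) on semicontinuous versions turn this criterion into an exponential bound for the likelihood outside $M$. Finally, the exponential rates of the numerator and denominator of the posterior are compared.

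Related results have since been obtained under other hypotheses. The closest is due to Douc, Olsson and Roueff (2016), who deduce posterior consistency from AML consistency in partially observed Markov models. They too first establish exponential decay of the numerator. Their estimates take values in compact sets and are compared with the true parameter rather than with the maximum, and a noncompact $\Theta$ requires further conditions. Walker and Hjort (2001) assume that the maximal likelihood ratio grows subexponentially, and obtain Hellinger consistency from an estimate for square roots of likelihood ratios. Reaching Strasser's theorem by their route would take both lemmas below, that estimate, and a proof that $M$ is a neighbourhood of $\theta$.

The argument given here needs no asymptotic estimate of the numerator. The set

$$C_n=\{\sigma: L_n(\sigma)>m_n/n\}$$

has posterior mass at least $1-1/n$, directly from Bayes' formula. Two classical one-sided bounds show that its points are approximate maximizers of the likelihood. We may therefore build an AML sequence which picks a point of $C_n\setminus M$ whenever there is one. This sequence is eventually in $M$, so eventually $C_n\subseteq M$, and the theorem follows.

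The ingredients have earlier sources. Lemma 2.2 is the local bound of Wald (1949), with blocks of observations as in Perlman (1972). Lemma 2.4 is the denominator bound of Schwartz (1965). Both are proved in full below. Applying the hypothesis to an estimate designed to leave $M$ is the idea of Perlman and Strasser. Sets of the form $\{L_n\ge\epsilon m_n\}$ are the confidence sets of Robbins (1970), and the bound on their posterior mass appears in Pace and Salvan (2020); see also Baskurt and Evans (2013). The contribution of this note is to select the estimate from such a set, which makes Perlman's criterion unnecessary. Apart from standard integration theory, we use only the Borel–Cantelli lemma and the ordinary strong law of large numbers.

## 2. The results

The setting is that of Strasser (1981). The space $\Theta$ carries the variational metric $d(\sigma,\tau)=\|P_\sigma-P_\tau\|$ and its Borel σ-field $\mathscr B$. The densities are taken to be jointly measurable, as the definition of the posterior requires. Put $f_\sigma=-\log h_\sigma$, and let $f_n:X^n\times\Theta\to[-\infty,\infty]$ satisfy, for each $\sigma$,

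$$f_n(\mathbf x,\sigma)=\frac1n\sum_{i=1}^n f_\sigma(x_i)\qquad\mu^n\text{-a.e.}$$

We usually omit $\mathbf x$, and we write $P(g)$ for $\int g\,dP$.

**Regularity conditions.**

(1) $(\Theta,d)$ is a separable metric space.

(2) Each $f_n$ is $\mathscr A^n\otimes\mathscr B$-measurable and is separable as a random function on $\Theta$.

(3) If $\sigma_j\to\tau$, then $\limsup_j h_{\sigma_j}\le h_\tau$ $\mu$-a.e. The null set may depend on the sequence.

(4) Given $\theta,\tau\in\Theta$, there are an open set $U\ni\tau$ and an integer $k\geq 1$ with $P_\theta^k(\inf_U f_k)>-\infty$.

Fix the true parameter $\theta$. From now on "a.s." refers to $P_\theta^{\mathbb N}$, and "eventually" means for all $n$ beyond a random index. Put

$$H=P_\theta(f_\theta).$$

Let $\varphi(t)=t/(1+|t|)$, extended to an increasing homeomorphism from $[-\infty,\infty]$ onto $[-1,1]$.

**Definition 2.1.** Measurable maps $T_n:X^n\to\Theta$ form an *AML sequence* at $\theta$ if

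$$\varphi(f_n(T_n))-\inf_\Theta\varphi\circ f_n\longrightarrow0\qquad\text{a.s.}$$

The first lemma bounds the likelihood locally from above.

**Lemma 2.2.** *Suppose that* (1)–(4) *hold, and let $c<H$ be real. Then each $\tau\in\Theta$ has an open neighbourhood $U$ such that*

$$\liminf_{n\to\infty}\ \inf_U f_n>c\qquad\text{a.s.}$$

Now let $\pi$ be a probability measure on $\mathscr B$, and put $m_n=\int\prod_{i=1}^n h_\sigma(x_i)\,\pi(d\sigma)$.

**Conditions on the prior.** For each value of $\theta$:

(5) $\pi\{\sigma:P_\theta(f_\sigma)<P_\theta(f_\theta)+\epsilon\}>0$ for all $\epsilon>0$.

(6) $m_n<\infty$ a.s. for all sufficiently large $n$.

Condition (6) is listed to match the original statement. It holds automatically, because $\int m_n\,d\mu^n=1$.

**Definition 2.3.** When $0<m_n<\infty$, the *posterior distribution* is

$$F_n(B)=\frac1{m_n}\int_B\prod_{i=1}^n h_\sigma(x_i)\,\pi(d\sigma),\qquad B\in\mathscr B.$$

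Otherwise we put $F_n=0$.

The second lemma bounds the marginal likelihood from below.

**Lemma 2.4.** *Suppose that* (1)–(5) *hold. Then $H$ is finite and*

$$\liminf_{n\to\infty}\frac1n\log m_n\ge-H\qquad\text{a.s.}$$

**Theorem 2.5** (Strasser). *Suppose that* (1)–(6) *hold, and let $M\subseteq\Theta$ be a compact set containing $\theta$. If*

(a) *every AML sequence at $\theta$ is a.s. eventually in $M$,*

*then*

(b) $F_n(M)\to1$ *a.s.*

Small changes in the proof give two supplements. The first recovers the exponential rate, which Strasser's proof yields although his theorem does not state it. The second removes the local compactness of $\Theta$ that he assumes in passing from the theorem to consistency.

**Remark 2.6.** Under the hypotheses of Theorem 2.5, including (a), there is a.s. a finite random $N$ such that eventually $F_n(\Theta\setminus M)\le e^{-n/N}$.

**Remark 2.7.** Under (1)–(6), if every AML sequence at $\theta$ converges to $\theta$ a.s., then $F_n(V)\to1$ a.s. for every open $V\ni\theta$.

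## 3. Proofs

We first record what the conditions say about versions and expectations. By (1) and the separability in (2), there is a countable dense set $D\subseteq\Theta$ such that, a.s.,

$$\inf_U f_n=\inf_{U\cap D}f_n\qquad\text{for all $n$ and all open }U.\tag{7}$$

Outside one null set, the averaging formula for $f_n$ holds for all $\sigma\in D$ and all finite subsamples. Put $L_n=\exp(-nf_n)$. By Fubini's theorem, a.s. $L_n(\sigma)=\prod_{i\le n} h_\sigma(x_i)$ for $\pi$-almost all $\sigma$, so $m_n$ and $F_n$ can be computed from $L_n$.

By (4), a sum of finitely many independent copies of $f_\sigma$ has integrable negative part, and hence so does $f_\sigma$. Thus $P_\theta(f_\sigma)$ exists in $(-\infty,\infty]$. Integrating the inequality $f_\sigma\ge f_\theta+1-h_\sigma/h_\theta$ gives

$$P_\theta(f_\sigma)\ge H>-\infty,\qquad\sigma\in\Theta.\tag{8}$$

**Proof of Lemma 2.2.** Take $k$ from (4). Let $B_j$ be the open ball of radius $1/j$ about $\tau$, and put $g_j=\inf_{B_j\cap D}f_k$. The $g_j$ increase, and $P_\theta^k(g_j)>-\infty$ for large $j$.

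Since $B_j\cap D$ is countable, it has a finite nonempty subset $D_j$ with

$$P_\theta^k\{\varphi(\min_{D_j}f_k)>\varphi(g_j)+1/j\}<2^{-j}.$$

Listing $D_1,D_2,\dots$ in turn produces a sequence converging to $\tau$. The Borel–Cantelli lemma and (3) therefore give

$$\lim_j g_j=\lim_j\min_{D_j}f_k\ge f_k(\tau)\qquad\text{a.s.}$$

By monotone convergence and (8), we can fix $j$ with $P_\theta^k(g_j)>c$. Let $U=B_j$.

For $n\ge k$, write $n=r+qk$ with $k\le r<2k$. Splitting the sample into blocks, we have a.s.

$$n\inf_U f_n\ \ge\ r\inf_{U\cap D} f_r+k\sum_{i=0}^{q-1}g_j(x_{r+ik+1},\dots,x_{r+ik+k}).$$

The first term on the right exceeds $-\infty$ a.s., because on $D$ the function $f_r$ is the mean of $f_k$ over the $k$-element subsamples of $x_1,\dots,x_r$, and $g_j>-\infty$ a.s. Divide by $n$ and apply the strong law to the sum, for each of the $k$ values of $r$. This gives $\liminf_n\inf_Uf_n\ge P_\theta^k(g_j)>c$ a.s. □

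**Proof of Lemma 2.4.** Let $\epsilon>0$, and let $K$ be the set in (5). It is nonempty, so $H$ is finite by (8). For each $\sigma\in K$, the strong law gives $n(H+\epsilon-f_n(\sigma))\to\infty$ a.s. By Fubini's theorem, a.s. this holds for $\pi$-almost all $\sigma\in K$. Since $\pi(K)>0$, Fatou's lemma yields

$$e^{n(H+\epsilon)}m_n\ge\int_K e^{n(H+\epsilon-f_n)}\,d\pi\longrightarrow\infty\qquad\text{a.s.}$$

Let $\epsilon\downarrow0$ along a sequence. □

**Proof of Theorem 2.5.** Enumerate $D$, and let $S_n$ be its first point $\sigma$ with

$$\varphi(f_n(\sigma))<\inf_D\varphi\circ f_n+1/n.$$

The maps $S_n$ are measurable and, by (7), form an AML sequence. So a.s. they are eventually in $M$. For each $c<H$, finitely many of the neighbourhoods in Lemma 2.2 cover $M$. Hence $\liminf_n f_n(S_n)\ge H$ a.s., and consequently

$$\liminf_{n\to\infty}\ \inf_\Theta\varphi\circ f_n\ge\varphi(H)\qquad\text{a.s.}\tag{9}$$

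Now define measurable estimates by

$$T_n=\begin{cases}\text{the first }\sigma\in D\setminus M\text{ with }L_n(\sigma)>m_n/n,&\text{if there is one,}\\[2pt] S_n,&\text{otherwise.}\end{cases}$$

In the first case $f_n(T_n)<n^{-1}\log(n/m_n)$, and by Lemma 2.4 this bound has upper limit at most $H$ a.s. Together with (9) and the AML property of $(S_n)$, this shows that $(T_n)$ is an AML sequence.

By (a), the first case a.s. occurs only finitely often. Thus eventually $L_n\le m_n/n$ on $D\setminus M$, and by (7) the same bound holds on the open set $\Theta\setminus M$. Also $0<m_n<\infty$ eventually, by Lemma 2.4 and (6). Therefore, a.s., eventually

$$1-F_n(M)=\frac1{m_n}\int_{\Theta\setminus M}L_n\,d\pi\le\frac1n.\qquad\square$$

**Proof of Remark 2.6.** Define $T_n$ recursively by the same rule, with the threshold $m_n/n$ replaced by $m_ne^{-n/N_n}$, where

$$N_n=1+\#\{i<n:T_i\notin M\}.$$

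This is still a measurable function of $x_1,\dots,x_n$. In the first case of the rule, $f_n(T_n)<1/N_n-n^{-1}\log m_n$. On the event $N_n\to\infty$, the AML property follows as before. On the complementary event, $T_n=S_n$ eventually. So $(T_n)$ is an AML sequence. By (a), a.s. the first case occurs only finitely often and $N_n$ settles at a finite value $N$. The last step of the preceding proof now gives the bound $e^{-n/N}$. □

**Proof of Remark 2.7.** Let $M\subseteq V$ be a closed ball of positive radius about $\theta$. Then (a) holds. Since $S_n\to\theta$ a.s., Lemma 2.2 with $\tau=\theta$ gives (9) without a covering argument. After (9), the proof of Theorem 2.5 needs only that $M$ is closed and satisfies (a). □
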